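# Gaussian Randomization of Kernel Density Estimators and Self-Normalized Bands with Exponentially Small Coverage Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_n$ be a kernel density estimator on $\mathbb R^d$ with bandwidth $h$ and a sufficiently smooth, compactly supported kernel. We construct a randomized modification $\tilde f_n$, depending on a parameter $r$, such that $\tilde f_n-\mathbb Ef_n$ is, given a small pilot part of the sample, a centered Gaussian field of known covariance, up to $50n^2e^{-r}$ in total variation. The bound holds for every law of the observations and every $h$. It yields self-normalized confidence bands for $\mathbb Ef_n$ on the whole space whose coverage differs from the nominal level by at most the same amount. For bounded densities, $h\to0$ and $\log n\ll r\ll nh^d$, the modification is $o_P(\sqrt{\log n/(nh^d)})$, uniformly outside the region of nearly empty windows. Under the hypotheses of Giné, Koltchinskii and Sakhanenko, with $r$ a small power of $nh$, the bands agree with theirs to second order on the set where the estimated density exceeds their threshold. No estimator with variance of the usual order is Gaussian in this sense up to an error smaller than $e^{-Cnh^d}$. The bias is not treated.

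*Mathematics Subject Classification.* Primary 62G07; Secondary 62G15, 62B15.

*Key words and phrases.* Kernel density estimators, self-normalized sup norms, confidence bands, speed of convergence, Wick products.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent random vectors in $\mathbb R^d$ with an arbitrary common law $P$, and let $P_n$ be the empirical measure of the first $n$. Given a kernel $K$ and a bandwidth $h>0$, put $K_t(x)=K((t-x)/h)$ and

$$f_n(t)=h^{-d}P_nK_t,\qquad \mathbb Ef_n(t)=h^{-d}PK_t. \tag{1.1}$$

Giné, Koltchinskii and Sakhanenko [7] proved, on the line, a limit theorem for a weighted supremum of the error of $f_n$ in which the weights, the centering and the domain are all computed from the data. They wanted a distribution free confidence band on an unbounded domain, and they left open how fast its coverage approaches the nominal level. We ask here how nearly distribution free such a band can be at a given sample size. It turns out that a small random correction of $f_n$ makes the coverage error exponentially small, for all $P$ at once.

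The theorem in [7] rests on [8] and descends from that of Bickel and Rosenblatt [1]. Extreme value approximations of this kind have only logarithmic accuracy (Hall [10]). The bootstrap improves this to a negative power of the effective sample size $nh^d$, up to logarithms ([10], [11], [5]). The errors in strong approximations [4] and in recent high-dimensional central limit theorems [6] are also powers of the relevant sample size. Deviation inequalities give finite sample bands on the whole space [18], but these are conservative. Finally, asymptotic equivalence theory ([17], [3], [19]) turns a sample into a Gaussian observation by randomization. It loses no variance, but it needs a smooth density that is not too small, and its errors are again polynomial.

We give up a fraction $\varepsilon$ of the variance, and in return we need no assumption on $P$. Theorem 1 converts the sample into a Gaussian observation of $P$ with known covariance. Theorem 2 derives the bands. A small coverage error means little unless the band is also of the right size, so Theorem 3 bounds the distance between the new estimator and $f_n$, and Corollary 1 compares the bands with those of [7]. Theorem 4 shows that the exponential order in Theorem 1 cannot be improved.

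The starting point is an identity. If $N$ is Poisson with mean $\lambda$ and $\gamma_s$ is the $N(0,s)$ density, then $(1-d/dy)^N\gamma_s(y)$ is an unbiased estimator of $\gamma_s(y-\lambda)$. If this function were nonnegative, a draw from it would be exactly $N(\lambda,s)$. It is not, but its negative part is exponentially small as soon as $s\ge(1+\varepsilon)\lambda$. This handles the masses of small cells. A Hilbert space version, which is less efficient, handles the position of the mass inside the cells, where efficiency does not matter.

Several ingredients are borrowed. Sampling from the positive part of a signed kernel is the device of Lou, Bresler and Pananjady [16], preceded by the rejection kernels of [2]. Unbiased estimation of an exponential by a Poisson product is standard in simulation (see [14]). Huber [13] constructed a sequential estimator of a Bernoulli mean whose relative error has a known law. The recursion in Lemma 3 is the one for monomer-dimer systems [12]. For the inequalities of Bernstein, Dudley and Borell we refer to [9].

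We now collect the hypotheses. Let $m=\lfloor d/2\rfloor+1$. The one on the kernel is:

**(K)** $K$ vanishes outside $[-1/2,1/2]^d$ and integrates to $1$, and its weak derivatives of order at most $m$ are bounded and of bounded variation. We write $\kappa=\|K\|_\infty$.

The kernel may change sign. On the line, (K) holds for the triangular and Epanechnikov kernels, but not for the uniform kernel. The construction has two parameters:

**(H)** $0<\varepsilon\le1/10$, $r\ge1$ and $R:=10^3r\varepsilon^{-3}\le n$. We write $\rho=\varepsilon^{-d}R$ and $\Delta=50n^2e^{-r}$.

Nothing else is assumed in Theorems 1 to 3. The following conditions, taken from [7], are used only for the comparison with that article.

**(G)** $d=1$ and $K\ge0$ satisfies (K). The bandwidths $h_n$ come from a regularly varying function $h_t$ with exponent in $(-1,0)$, with $h_t\searrow0$ and $th_t\nearrow\infty$. The law $P$ has a strictly positive, bounded, continuous, piecewise monotone density $f$ with $\int f^p<\infty$ for some $p<1$. For each $\delta>0$ there is $c$ such that $c^{-1}f^\delta(t)\le f(t+\tau)/f(t)\le cf^{-\delta}(t)$ for all $t$ and all small enough $|\tau|$. For each $q>0$,

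$$\sup_{f(t)\ge h^q,\ |\tau|\le h}\Big|\frac{f(t+\tau)}{f(t)}-1\Big|=o\Big(\frac1{|\log h|}\Big)\quad\text{as }h\to0. \tag{1.2}$$

Put $D_a=\{t:f(t)\ge1/a\}$.

**Theorem 0.** (Special case of Theorem 2 in [7].) *Assume (G) and let $0<\beta<1/2$. There are constants $A_n\asymp\sqrt{\log n}$ such that, whenever $a_n$ is a constant multiple of $(nh_n)^\theta$ with $0<\theta<1$,*

$$\Pr\Big\{A_n\Big(\frac{\sqrt{nh_n}}{\|K\|_2\|f\|_\infty^{1/2-\beta}}\sup_{t\in D_{a_n}}\frac{|f_n(t)-\mathbb Ef_n(t)|}{f^\beta(t)}-A_n\Big)\le x\Big\}\to e^{-e^{-x}},\qquad x\in\mathbb R.$$

Under a condition on the bias, the main theorem of [7] replaces $\mathbb Ef_n$ by $f$, replaces $f$ by $f_n$ in the normalization, and replaces $A_n$ by a statistic equal to $A_n+o_P(1/A_n)$.

## 2. The approximation in total variation

Some notation is needed first. Partition $\mathbb R^d$ into half-open cubes $Q$ of side $\ell$, called cells, with centers $c_Q$. Let $\mathcal H$ be the set of continuous, compactly supported functions in the Sobolev space $H^m(\mathbb R^d)$, and set

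$$|g|_Q^2=S_d^2\sum_{1\le|\mathbf j|\le m}\ell^{2|\mathbf j|-d}\int_Q|\partial^{\mathbf j}g|^2 .$$

By the Sobolev and Poincaré inequalities and scaling, the constant $S_d$ can be chosen so that

$$|g(x)-g(c_Q)|\le|g|_Q,\qquad x\in Q. \tag{2.1}$$

The *pilot* consists of the first $n_0=\lceil\varepsilon n\rceil$ observations. Let $\mathcal F_0$ be the $\sigma$-field it generates, and let $N_Q^0$ be the number of pilot points in $Q$. Define

$$\hat p_Q=(1+\varepsilon)\frac{N_Q^0}{n_0}+\frac Rn,\qquad V(g)=\frac1n\sum_Q\hat p_Q\Big[\frac{1+\varepsilon}{1-4\varepsilon}\,g(c_Q)^2+\frac{128}{\varepsilon}|g|_Q^2\Big]. \tag{2.2}$$

The quadratic form $V$ is computed from the pilot. Let $G$ denote a process on $\mathcal H$ which, given $\mathcal F_0$, is centered Gaussian with covariance obtained from $V$ by polarization. Total variation distance means the supremum over events.

**Theorem 1.** *Assume (H). There is a process $\{Y(g):g\in\mathcal H\}$, computed from $X_1,\dots,X_n$ and independent randomization by a rule that does not involve $P$, with the following property. For every $P$ there is an event $E\in\mathcal F_0$, with $\Pr(E^c)\le ne^{-r}$, on which*

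$$P(Q)\le\hat p_Q\le(1+2\varepsilon)P(Q)+2R/n\quad\text{for all }Q, \tag{2.3}$$

*and on which the conditional laws of $\{Y(g)-Pg\}$ and $\{G(g)\}$ given $\mathcal F_0$ are within $45n^2e^{-r}$ in total variation.*

The proof uses three lemmas. Let $H$ be a separable real Hilbert space with orthonormal basis $(e_k)$. Let $\Gamma$ be the law of a sequence $\zeta=(\zeta_k)$ of independent standard normal variables, and put $\zeta(v)=\sum_k\zeta_k\langle v,e_k\rangle$. For a finite list $\mathbf v=(v_1,\dots,v_N)$ in $H$, consider the Wick product

$$L_{\mathbf v}(\zeta)=\int\prod_{j=1}^N\big(1+\zeta(v_j)+i\zeta'(v_j)\big)\,d\Gamma(\zeta').$$

It is real, and it equals $1$ for the empty list. Set

$$\delta(\mathbf v)=\int L_{\mathbf v}^-\,d\Gamma,\qquad d\Gamma_{\mathbf v}=\frac{L_{\mathbf v}^+\,d\Gamma}{\int L_{\mathbf v}^+\,d\Gamma}.$$

**Lemma 1.** *Let $\mathbf v$ be the points of a Poisson process on a bounded subset of $H$, with finite intensity measure $\nu$, and let $\mu=\int v\,d\nu(v)$. Given $\mathbf v$, draw $\zeta$ from $\Gamma_{\mathbf v}$. Then the law of $\zeta$ is within $\mathbb E\delta(\mathbf v)$ in total variation of the translate of $\Gamma$ by $(\langle\mu,e_k\rangle)_k$.*

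**Proof.** The law of $\zeta+i\zeta'$ under $\Gamma\otimes\Gamma$ is invariant under multiplication by complex numbers of modulus one. Hence every nonconstant monomial in this vector has mean zero. The Cameron-Martin formula then gives, for real $z$ and $u\in H$,

$$\int e^{z\zeta(u)-z^2|u|^2/2}L_{\mathbf v}\,d\Gamma=\prod_j(1+z\langle u,v_j\rangle).$$

Both sides are entire in $z$, so

$$\int e^{i\zeta(u)}L_{\mathbf v}\,d\Gamma=e^{-|u|^2/2}\prod_j(1+i\langle u,v_j\rangle). \tag{2.4}$$

In particular $\int L_{\mathbf v}\,d\Gamma=1$. Therefore the signed measure $\Gamma_{\mathbf v}-L_{\mathbf v}\Gamma$ has total mass zero and variation norm

$$\|\Gamma_{\mathbf v}-L_{\mathbf v}\Gamma\|=2\delta(\mathbf v). \tag{2.5}$$

Wick monomials of different degrees are orthogonal, and the inner product of two of degree $k$ is a sum of $k!$ products of $k$ inner products ([15], Chapter 3). So, if $|v_j|^2\le\varrho$ for all $j$,

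$$\int L_{\mathbf v}^2\,d\Gamma\le\sum_k\binom Nk^2k!\,\varrho^k\le(1+N\varrho)^N. \tag{2.6}$$

The square root of this bound is integrable for Poisson $N$, so $\mathbb E[L_{\mathbf v}\Gamma]$ is a finite signed measure. Since $\mathbb E\prod_j(1+i\langle u,v_j\rangle)=e^{i\langle u,\mu\rangle}$, formula (2.4) identifies it as the translate of $\Gamma$. Now average (2.5). □

The next two lemmas bound $\delta(\mathbf v)$ by a quantity $\bar\delta_N$ that depends only on the length of the list, with $\bar\delta_0=0$. We write $\mathbb E_\lambda$ when $N$ is Poisson with mean $\lambda$. For $\lambda\le1$ and $N\ge1$ we have $e^{-\lambda}\lambda^N\le\lambda$, and hence

$$\mathbb E_\lambda\bar\delta_N\le e\lambda\,\mathbb E_1\bar\delta_N. \tag{2.7}$$

This will let us sum over infinitely many cells.

**Lemma 2.** *Let $H=\mathbb R$, $s\ge2$, $0<\varepsilon\le1/10$ and $(1+\varepsilon)\lambda\le s$. If $\mathbf v$ consists of $N$ copies of $s^{-1/2}$, then*

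$$\mathbb E_\lambda\delta(\mathbf v)\le20(1\wedge\lambda)\,s\,e^{-\varepsilon^3s/375}.$$

**Proof.** Put $a=\sqrt s$. Here $L_{\mathbf v}(\zeta)=a^{-N}H_N(a+\zeta)$, where $H_N$ is the monic Hermite polynomial for the standard normal density $\varphi=\Phi'$. Its zeros are the eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{N-1}$. Thus $H_N(x)>0$ for $x>2\sqrt N$.

We have $\int H_N^2\varphi=N!$ and $\varphi(x-a)^2/\varphi(x)=e^{s}\varphi(x-2a)$. By the Cauchy-Schwarz inequality, for $N\ge1$,

$$\delta(\mathbf v)\le a^{-N}\sqrt{N!}\;e^{s/2}\,\Phi(2\sqrt N-2a)^{1/2}\le a^{-N}\sqrt{N!}\;e^{s/2-(a-\sqrt N)_+^2}=:\bar\delta_N .$$

Write $u=\sqrt{N/s}$, $\tau=\sqrt{\lambda/s}$, $\vartheta_N=N!(e/N)^N\in[1,e\sqrt N]$ and

$$\psi(u)=u^2\log u-\tfrac12u^2+\tfrac12 .$$

Then

$$\bar\delta_N=\vartheta_N^{1/2}e^{s[\psi(u)-(1-u)_+^2]},\qquad e^{-\lambda}\frac{\lambda^N}{N!}=\vartheta_N^{-1}e^{-2s\tau^2\psi(u/\tau)} .$$

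Since $\psi(1)=\psi'(1)=0$, $\psi''(1)=2$ and $\psi'''(u)=2/u$, Taylor's formula gives

$$\psi(u)\le(1-u)^2-\tfrac13(1-u)^3\quad(u\le1),\qquad\psi(u)\ge(u-1)^2\quad(u\ge1). \tag{2.8}$$

Let $\eta=\varepsilon/5$, so that $\tau\le(1+\varepsilon)^{-1/2}\le1-2\eta$. If $u\le1-\eta$, then (2.8) gives $\bar\delta_N\le2se^{-\eta^3s/3}$.

If $u>1-\eta$, the product of $\bar\delta_N$ and the Poisson probability is at most $e^{-sF(u)}$, where

$$F(u)=2\tau^2\psi(u/\tau)-\psi(u)+(1-u)_+^2 .$$

On $[1-\eta,1]$, (2.8) gives $F(u)\ge2(u-\tau)^2\ge2\eta^2$. For $u\ge1$,

$$F'(u)=4u\log(u/\tau)-2u\log u\ge2(u-1).$$

Hence $F(u)\ge2\eta^2+(u-1)_+^2$, and these values of $N$ contribute at most

$$e^{-2\eta^2s}\int_0^\infty e^{-(\sqrt x-a)_+^2}dx=e^{-2\eta^2s}(s+a\sqrt\pi+1)\le4se^{-2\eta^2s}.$$

Altogether $\mathbb E_\lambda\bar\delta_N\le6se^{-\varepsilon^3s/375}$. For $\lambda\le1$ use (2.7). □

**Lemma 3.** *Let $M\ge8$ and $8\lambda\le M$. If $|v_j|^2\le1/(16M)$ for all $j$, then $\mathbb E_\lambda\delta(\mathbf v)\le3(1\wedge\lambda)e^{-M/2}$.*

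**Proof.** For $S\subset\{1,\dots,N\}$ let $L_S$ be the Wick product of the sublist indexed by $S$. Gaussian integration by parts in $\zeta'$ gives, for $j\in S$,

$$L_S=(1+\zeta(v_j))L_{S\setminus j}-\sum_{k\in S\setminus j}\langle v_j,v_k\rangle L_{S\setminus\{j,k\}}.$$

Suppose that $N\le M$ and that $|\zeta(v_j)|\le1/2$ for all $j$. We claim that $L_S\ge L_{S\setminus j}/4>0$ for all $S$ and all $j\in S$. By induction on the size of $S$ we may assume $0<L_{S\setminus\{j,k\}}\le4L_{S\setminus j}$. Since $\sum_k|\langle v_j,v_k\rangle|\le1/16$, the recursion gives $L_S\ge(\frac12-\frac14)L_{S\setminus j}$, as claimed.

So, for $N\le M$, $L_{\mathbf v}$ is positive outside a set of $\Gamma$-measure at most $2Me^{-2M}$. By (2.6),

$$\delta(\mathbf v)\le(17/16)^{M/2}\sqrt{2M}\,e^{-M}\le\sqrt{2M}\,e^{-31M/32}.$$

For $N>M$, (2.6) gives $\delta(\mathbf v)\le(17N/(16M))^{N/2}$, while the Poisson probability of $N$ is at most $(eM/(8N))^N$. Their product is at most $(\frac e8\sqrt{17/16})^N\le e^{-N}$. The expectation is therefore at most

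$$\sqrt{2M}e^{-31M/32}+2e^{-M}\le e^{-M/2}.$$

For $\lambda\le1$ use (2.7). □

**Proof of Theorem 1.** Let $E$ be the event that

$$|N_Q^0-n_0P(Q)|\le\varepsilon n_0P(Q)/2+2r/\varepsilon\quad\text{for all }Q.$$

Fix $Q$ and put $\mu=n_0P(Q)$. If $\mu\ge1$, Bernstein's inequality and $\sqrt{2\mu r}\le\varepsilon\mu/2+r/\varepsilon$ show that the bound for $Q$ fails with probability at most $2e^{-r}$. If $\mu<1$, it can fail only when $N_Q^0\ge k:=\lceil2r/\varepsilon\rceil$, which has probability at most $\mu^k/k!\le\mu e^{-r}$. Summing over $Q$ gives $\Pr(E^c)\le2n_0e^{-r}\le ne^{-r}$. On $E$, (2.3) follows from (2.2), because $2(1+\varepsilon)r/(\varepsilon n_0)\le R/n$.

We now construct $Y$. Let $\nu_1,\nu_2$ be Poisson variables with means $n_1=(1-4\varepsilon)n$ and $n_2=\varepsilon n$, independent of each other and of the data. The *main sample* consists of the $\nu_1$ observations that follow the pilot, and the *auxiliary sample* of the next $\nu_2$. If $n_0+\nu_1+\nu_2>n$, both are declared empty. This has probability at most $e^{-\varepsilon^2n/2}\le e^{-r}$, independently of $\mathcal F_0$. At that cost we ignore this rule in the analysis and take the observations from the infinite sequence. The two samples are then Poisson processes with intensities $n_1P$ and $n_2P$, independent of each other and of the pilot.

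Let $H_Q$ be the Hilbert space $H^m(Q)$ modulo constants, with norm $|\cdot|_Q$. For $x\in Q$, let $\phi_Q(x)\in H_Q$ represent the functional $g\mapsto g(x)-g(c_Q)$. By (2.1) it has norm at most $1$. Put

$$s_Q=(1+\varepsilon)n_1\hat p_Q,\qquad M_Q=8n_2\hat p_Q,$$

and let $N_Q$ be the number of points of the main sample in $Q$. For each cell we make two draws, all of them conditionally independent.

1. Draw a real number from $\Gamma_{\mathbf v}$, where $\mathbf v$ consists of $N_Q$ copies of $s_Q^{-1/2}$. Let $y_Q$ be $\sqrt{s_Q}$ times this number.
2. Draw $\zeta_Q$ from $\Gamma_{\mathbf v}$, where $H=H_Q$ and $\mathbf v$ lists the vectors $\phi_Q(X_i)/(4\sqrt{M_Q})$ for the auxiliary points $X_i\in Q$.

Define $Y=Y_1+Y_2$ by

$$Y_1(g)=\frac1{n_1}\sum_Qg(c_Q)y_Q,\qquad Y_2(g)=\frac4{n_2}\sum_Q\sqrt{M_Q}\,\zeta_Q(g). \tag{2.9}$$

Both sums are finite for $g\in\mathcal H$, and $P$ has not been used.

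Condition on $\mathcal F_0$ and suppose that $E$ holds. All the $y_Q$ and $\zeta_Q$ are then independent. Lemma 2 applies to the first draw with $\lambda=n_1P(Q)$, and Lemma 3 applies to the second with $\lambda=n_2P(Q)$. We have $600r\varepsilon^{-3}\le s_Q\le2.1n$ and $M_Q\ge8\varepsilon R\ge8r$. Summing over all the draws,

$$\sum\mathbb E\delta(\mathbf v)\le(42n^2+3n)e^{-r}. \tag{2.10}$$

By Lemma 1, at this cost in total variation, we may replace the $y_Q$ and the $\zeta_Q(g)$ by

$$n_1P(Q)+\sqrt{s_Q}\,\xi_Q\qquad\text{and}\qquad\frac{n_2}{4\sqrt{M_Q}}\int_Q(g-g(c_Q))\,dP+W_Q(g),$$

where the $\xi_Q$ are standard normal, the $W_Q$ are isonormal processes on the $H_Q$, and all are independent. After this replacement $Y$ is Gaussian. Its mean is $Pg$ and its variance is

$$\sum_Q\Big(\frac{s_Q\,g(c_Q)^2}{n_1^2}+\frac{16M_Q|g|_Q^2}{n_2^2}\Big)=V(g).$$

The total cost is at most $(42n^2+3n+1)e^{-r}\le45n^2e^{-r}$. □

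## 3. The confidence bands

From now on (K) and (H) hold, $\ell=\varepsilon h$, and $C,c$ denote positive constants that depend only on $K$ and $d$ unless otherwise indicated. Define

$$\tilde f_n(t)=h^{-d}Y(K_t),\qquad\sigma_n^2(t)=h^{-2d}V(K_t),\qquad\Lambda(t)=nP(t+[-h,h]^d).$$

Let $\mathcal Q_t$ be the set of cells that meet $t+[-h/2,h/2]^d$. There are at most $C\varepsilon^{-d}$ of them, they lie in $t+[-0.6h,0.6h]^d$, and $|K_t|_Q\le C\varepsilon$ for each. So (2.1) to (2.3) give, on $E$,

$$\big|(nh^d)^2\sigma_n^2(t)-nPK_t^2\big|\le C(\varepsilon\Lambda(t)+\rho),\qquad t\in\mathbb R^d. \tag{3.1}$$

If $P$ has a density $f$ that is continuous and positive at $t$, and if $h\to0$, $\varepsilon\to0$ and $\rho=o(nh^d)$, then $\sigma_n^2(t)\sim\|K\|_2^2f(t)/(nh^d)$. This is the asymptotic variance of $f_n(t)$.

By (K), $\|\partial^{\mathbf j}K(\cdot+u)-\partial^{\mathbf j}K\|_2^2\le C|u|$ for $|\mathbf j|\le m$. Since $\hat p_Q\le3$ and $\varepsilon^{-1}\le n$,

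$$V(K_t-K_{t'})\le Cn^d|t-t'|/h,\qquad|t-t'|\le h. \tag{3.2}$$

By the theorems of Kolmogorov and Itô-Nisio, the series defining $\zeta_Q(K_t)$ converges uniformly in $t$, almost surely under $\Gamma$ and hence under $\Gamma_{\mathbf v}\ll\Gamma$. Thus $\tilde f_n$ is continuous, and Theorem 1 applies to it as a random continuous function.

Let $\hat D$ be a nonempty compact set and $w$ a positive continuous function on it, both chosen measurably from the pilot. The self-normalizing weights $w=\sigma_n^{2\beta}$ are allowed for every $\beta$, including $\beta=1/2$. Let $\hat c_\alpha$ be the conditional $(1-\alpha)$-quantile, given $\mathcal F_0$, of

$$\sup_{t\in\hat D}\frac{|G(K_t)|}{h^dw(t)}. \tag{3.3}$$

It is a function of the pilot. With $U_n(t)=\kappa h^{-d}\sum_{Q\in\mathcal Q_t}\hat p_Q$, the band is

$$I_n(t)=\begin{cases}[\tilde f_n(t)-\hat c_\alpha w(t),\ \tilde f_n(t)+\hat c_\alpha w(t)],&t\in\hat D,\\ [-U_n(t),\ U_n(t)],&t\notin\hat D.\end{cases}$$

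**Theorem 2.** *Assume (K) and (H).*

*(a) For every $P$, every $h>0$, every $\alpha\in(0,1)$ and all $\hat D$ and $w$ as above,*

$$\Big|\Pr\big\{\mathbb Ef_n(t)\in I_n(t)\text{ for all }t\in\mathbb R^d\big\}-(1-\alpha)\Big|\le50n^2e^{-r}.$$

*(b) Let $\hat D=\bigcup_{i\le n_0}(X_i+[-h,h]^d)$, $w=\sigma_n$ and $\alpha\ge1/n$. Then on $E$, for all $t$, the length of $I_n(t)$ is at most*

$$\frac C{nh^d}\Big(\sqrt{(\Lambda(t)+\rho)\log n}+\rho\Big).$$

**Theorem 3.** *Assume (K) and (H). For each $\gamma>0$ there is $C_\gamma$, depending only on $\gamma$, $K$ and $d$, with the following property. If $r\ge C_\gamma\log n$, then for every $P$ and $h$, with probability at least $1-C_\gamma n^{-\gamma}$,*

$$|\tilde f_n(t)-f_n(t)|\le C_\gamma\frac{\sqrt{\log n}}{nh^d}\Big(\sqrt{\varepsilon\Lambda(t)+\rho}+\frac{\Lambda(t)}{\sqrt n}\Big) \tag{3.4}$$

*for all $t$ in $D^*=\{t:\Lambda(t)\ge1\}$. The same holds if, in $f_n$, the pilot observations are replaced by independent copies.*

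Suppose, for instance, that $P$ has a bounded density, $h\to0$ and $\log n\ll r\ll nh^d$. Let $\varepsilon\to0$ so slowly that $\rho=o(nh^d)$. Then the right side of (3.4) is $o(\sqrt{\log n/(nh^d)})$ uniformly in $t$, while the coverage error is at most $e^{-(1-o(1))r}$.

Two more lemmas are needed. The second converts the signed formula (2.4) into a tail bound.

**Lemma 4.** *Given $\gamma$ and $C_0$, there is $B\ge1$ such that, for every $\mathcal F_0$-measurable set $T$ covered by $C_0n$ cubes of side $h$,*

$$\Pr\Big\{\sup_{t\in T,\ |t-t'|_\infty\le hn^{-B}}|G(K_t)-G(K_{t'})|>\frac1n\ \Big|\ \mathcal F_0\Big\}\le n^{-\gamma}.$$

**Proof.** By (3.2) and Dudley's bound, the oscillation of $G(K_t)$ on a cube of side $3hn^{-B}$ has expectation at most $Cn^{(d-B)/2}$. The same quantity bounds the standard deviations of the increments there. For $B$ large, Borell's inequality bounds the probability that this oscillation exceeds $1/n$ by $\exp(-cn^{B-d-2})$. It suffices to consider $CC_0n^{1+Bd}$ such cubes. □

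**Lemma 5.** *Let $Z$ be a real random variable and $k$ a positive integer. Let $\chi$ be an entire function with $|\chi(z)|\le e^k$ for $|z|\le z_0$, and suppose that $|\mathbb Ee^{izZ}-\chi(z)|\le\eta$ for all real $z$. Then*

$$\Pr\{|Z|\ge8ek/z_0\}\le e^{-k}+4^k\eta .$$

**Proof.** Let $u_0=z_0/(4ek)$. For $0\le u\le u_0$,

$$\mathbb E(2-2\cos uZ)^k=\sum_{j=-k}^k(-1)^j\binom{2k}{k+j}\mathbb Ee^{ijuZ}\le u^{2k}\sup_{|x|\le ku}|\chi^{(2k)}(x)|+4^k\eta .$$

Cauchy's estimate on discs of radius $z_0/2$ bounds the derivative by $e^k(4k/z_0)^{2k}$, so the first term is at most $e^{-k}$. If $|Z|\ge2/u_0$, the average of $2-2\cos uZ$ over $u\in[0,u_0]$ is at least $1$. By Jensen's inequality, so is the average of its $k$-th power. Averaging the display over $u$ finishes the proof. □

**Proof of Theorem 2.** (a) On $E$ we have $|\mathbb Ef_n(t)|\le U_n(t)$ for all $t$, by (2.3). So on $E$ the band covers exactly when

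$$\sup_{\hat D}|\tilde f_n-\mathbb Ef_n|/w\le\hat c_\alpha .$$

By (2.1) and (2.2),

$$V(K_t)\ge\frac R{2n^2}\sum_Q\sup_QK_t^2\ge\frac{\kappa^2}{n^2}. \tag{3.5}$$

Hence, given $\mathcal F_0$, (3.3) is the norm of a nonzero centered Gaussian vector in a separable Banach space. Such a norm has a continuous distribution function [20], so it is at most $\hat c_\alpha$ with conditional probability exactly $1-\alpha$. By Theorem 1, the coverage error is at most $45n^2e^{-r}+\Pr(E^c)\le\Delta$.

(b) If $t\notin\hat D$, the cells in $\mathcal Q_t$ contain no pilot points, and $U_n(t)\le C\rho/(nh^d)$. On $\hat D$, Lemma 4 with $\gamma=2$, together with (3.2) and (3.5), bounds (3.3) by $C(1+Z^*)$ outside an event of conditional probability $n^{-2}$. Here $Z^*$ is the largest absolute value of at most $n^C$ standard normal variables. Thus $\hat c_\alpha\le C\sqrt{\log n}$, and (3.1) gives the result. □

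**Proof of Theorem 3.** Constants may now depend on $\gamma$. We again take the observations from the infinite sequence, at a cost of $e^{-r}$.

If $t\in D^*$, one of the $3^d$ cubes of the lattice of side $h$ that meet $t+[-h,h]^d$ has mass at least $3^{-d}/n$. Hence $D^*$ is covered by $Cn$ cubes of side $h$. Take $B$ from Lemma 4. Choose a deterministic grid of at most $n^C$ points such that every $t\in D^*$ has a grid point $t'$ with $|t-t'|_\infty\le hn^{-B}$. By Theorem 1, Lemma 4 and the Lipschitz property of $K$,

$$n\,|(Y-P_n)(K_t)-(Y-P_n)(K_{t'})|\le C$$

for all such pairs, outside an event of probability $n^{-\gamma}+\Delta$.

Fix a grid point $t'$, and put

$$g=K_{t'},\qquad\bar g=\sum_Qg(c_Q)1_Q,\qquad\Lambda'=n\sum_{Q\in\mathcal Q_{t'}}P(Q),\qquad v=\varepsilon\Lambda'+\rho .$$

Then $\Lambda'\le\Lambda(t)$ for every $t$ attached to $t'$. Let $k=\lceil C_1\log n\rceil$, with $C_1$ so large that $e^{-k}$ times the size of the grid is at most $n^{-\gamma}$. Take $C_\gamma$ so large that $k\le r$ and $4^k\Delta\le e^{-k}$. It suffices to show that

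$$n|Y(g)-P_ng|\le C\sqrt k\,\big(\sqrt v+\Lambda'/\sqrt n\big)$$

on $E$, outside an event of probability $Ce^{-k}$.

Except with probability $2e^{-k}$, we have $|\nu_1-n_1|\le3\sqrt{nk}\le\varepsilon n$, and then the main sample is among the first $n$ observations. Let $\omega_i=n/n_1-1$ if $X_i$ belongs to the main sample, and $\omega_i=-1$ otherwise. Then $n(Y(g)-P_ng)=T_1+\dots+T_5$, where

$$T_1=\frac n{n_1}\sum_Qg(c_Q)(y_Q-N_Q),\qquad T_2=\frac n{n_1}(\nu_1-n_1)P\bar g,\qquad T_3=\sum_{i\le n}\omega_i(\bar g(X_i)-P\bar g),$$

$$T_4=n\big(Y_2(g)-P(g-\bar g)\big),\qquad T_5=-n(P_n-P)(g-\bar g).$$

The last four terms are handled directly. First, $|T_2|\le C\Lambda'\sqrt{k/n}$. Next, $|\omega_i|\le1$ and $\sum\omega_i^2\le C\varepsilon n$, while $g-\bar g$ is bounded by $C\varepsilon$ and vanishes outside the cells of $\mathcal Q_{t'}$. Bernstein's inequality, applied conditionally on $\nu_1$, gives

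$$|T_3|+|T_5|\le C(\sqrt{k\varepsilon\Lambda'}+k)\le C\sqrt{kv}$$

except with probability $4e^{-k}$. By the proof of Theorem 1, on $E$ the conditional law of $T_4$ is within $\Delta$ of a centered normal law of variance at most $Cv$. So $|T_4|\le C\sqrt{kv}$ except with probability $2e^{-k}+\Delta$.

It remains to bound $Z=n_1T_1/n$. We condition on $\mathcal F_0$, assume $E$, and put $\lambda_Q=n_1P(Q)$. By (2.4) and (2.5), the characteristic function of $y_Q-N_Q$ is within $2\mathbb E\delta(\mathbf v)$ of

$$\chi_Q(z)=\exp\big\{-s_Qz^2/2+\lambda_Q\big((1+iz)e^{-iz}-1\big)\big\}.$$

By independence and (2.10), the characteristic function of $Z$ is within $e^{2\Delta}-1\le4\Delta$ of $\chi(z)=\prod_Q\chi_Q(g(c_Q)z)$.

For complex $|z|\le1$, the exponent in $\chi_Q$ equals

$$-(s_Q-\lambda_Q)z^2/2+O(\lambda_Q|z|^3),$$

and $0\le s_Q-\lambda_Q\le4\varepsilon\lambda_Q+3R$ by (2.3). Therefore $|\chi(z)|\le e^{Cv|z|^2}$ for $|z|\le\varepsilon/\kappa$. Since $k/v\le r/\rho\le\varepsilon^2$, Lemma 5 applies with $z_0=c\sqrt{k/v}$. It gives $|Z|\le C\sqrt{kv}$ except with probability $e^{-k}+4^{k+1}\Delta\le5e^{-k}$.

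This proves (3.4). The observations in $P_n$ that are outside the main sample entered only through the Lipschitz bound and through $T_3$ and $T_5$. Those estimates are unchanged if the pilot observations are replaced by independent copies. □

We now return to the setting of [7]. Let $f_n^0$ be the kernel estimator computed from the pilot, with the same bandwidth.

**Corollary 1.** *Assume (G) and fix $\alpha\in(0,1)$. Let $0<\beta<1/2$, $0<\theta<1$, $a_n=(nh_n)^\theta$ and $0<b<(1-\theta)/5$. Take*

$$r=\varepsilon^{-1}=(nh_n)^b,\qquad\hat D=\{f_n^0\ge a_n^{-1}\}\cup\{X_1\},\qquad w=(f_n^0\vee a_n^{-1})^\beta .$$

*For all large $n$, the coverage error of the band for $\mathbb Ef_n$ is at most $50n^2\exp\{-(nh_n)^b\}$. Moreover,*

$$\sup_{\hat D}\frac{|\tilde f_n-f_n|}w=o_P\Big(\frac1{\sqrt{nh_n\log n}}\Big),\qquad\sup_{\hat D}\Big|\frac w{f^\beta}-1\Big|=o_P\Big(\frac1{\log n}\Big), \tag{3.6}$$

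*and, with $A_n$ as in Theorem 0 and $x_\alpha=-\log(-\log(1-\alpha))$,*

$$\hat c_\alpha=\frac{\|K\|_2\|f\|_\infty^{1/2-\beta}}{\sqrt{nh_n}}\Big(A_n+\frac{x_\alpha+o_P(1)}{A_n}\Big). \tag{3.7}$$

**Proof.** Write $h=h_n$. Constants may now depend on $f$. The first claim is Theorem 2(a).

On $E$ we have $f_n^0\le C(\Lambda+\rho)/(nh)$, and $\rho=10^3(nh)^{5b}=o(nh/a_n)$. Hence, for $c$ small enough, $\{f_n^0\ge1/a_n\}$ is contained in

$$J_n=\{t:\Lambda(t)\ge cnh/a_n\}\subset D^* .$$

By (1.2), $D_{a_n/2}$ is also contained in $J_n$. If $t\in J_n$, then $f\ge c/(2a_n)$ somewhere in $[t-h,t+h]$, and (1.2) shows that $f=(1+o(1/\log n))f(t)$ on that interval, uniformly in $t$. Bernstein's inequality on a grid as in the last proof gives

$$\sup_{J_n}\frac{|f_n^0-\mathbb Ef_n|}f=O_P\Big(\sqrt{\frac{a_n\log n}{\varepsilon nh}}\Big).$$

So $f_n^0/f=1+o_P(1/\log n)$ uniformly on $J_n$. Since $\Pr\{X_1\in D_{a_n/2}\}\to1$, we obtain the second part of (3.6), and $D_{a_n/2}\subset\hat D\subset D_{2a_n}$ with probability tending to one.

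On $J_n$ we have $\Lambda\le3nhf$ for large $n$. Theorem 3 then gives

$$\sqrt{nh}\,\sup_{\hat D}\frac{|\tilde f_n-f_n|}{f^\beta}=O_P\Big(\sqrt{\log n}\,\big(\sqrt\varepsilon+a_n^\beta\sqrt{\rho/(nh)}+\sqrt h\big)\Big).$$

This tends to zero as a power of $n$, which proves the first part of (3.6). The same bound holds for the estimator $f_n'$ in which the pilot is replaced by independent copies.

Let $\xi_n^-$ and $\xi_n^+$ be the normalized suprema of Theorem 0 for $f_n'$ over $D_{a_n/2}$ and $D_{2a_n}$. They are independent of $\mathcal F_0$, and both converge to the double exponential law. Let $\xi_n$ be $\sup_{\hat D}|\tilde f_n-\mathbb Ef_n|/w$, with the same centering and norming. Since $A_n^2\asymp\log n$, the above estimates give

$$\xi_n^--o_P(1)\le\xi_n\le\xi_n^++o_P(1).$$

Hence $\Pr\{\xi_n\le x\mid\mathcal F_0\}\to e^{-e^{-x}}$ in probability for each $x$. By Theorem 1, the same holds for (3.3), normalized in the same way. The conditional quantiles therefore converge, which is (3.7). □

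## 4. Optimality of the speed

Fix $\varepsilon$, let $h\to0$ with $nh^d/\log n\to\infty$, and take $r=10^{-3}\varepsilon^{d+4}nh^d$, so that $\rho=\varepsilon nh^d$. For densities bounded by a constant, (3.1) shows that on $E$ the variance $\sigma_n^2$ is within $O(\varepsilon/(nh^d))$ of that of $f_n$. The error in Theorem 1 is then at most $\exp(-c_\varepsilon nh^d)$. The last result shows that this order cannot be improved, even at one point and with the variance inflated by a constant factor.

**Theorem 4.** *Assume (K). There are $c,C>0$ such that the following holds whenever $h\le c$, $nh^d\ge C$ and $L\ge1$. Let $\hat\theta$ and $\hat\sigma>0$ be randomized statistics of $X_1,\dots,X_n$. Suppose that, for every density on $[-1/2,1/2]^d$ bounded by $2$,*

*(i) $\Pr\{\hat\sigma^2\le L/(nh^d)\}\ge1/2$;*

*(ii) the pair $(\hat\sigma,(\hat\theta-\mathbb Ef_n(0))/\hat\sigma)$ is within $\eta$ in total variation of $(\hat\sigma,Z)$, where $Z$ is standard normal and independent of $\hat\sigma$.*

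*Then $\eta\ge\exp(-CLnh^d)$.*

**Proof.** Choose a ball $S$ and $\kappa_0>0$ such that $K(-x)\ge\kappa_0$ on $S$. Let $P_0$ be uniform on the cube, let $\mu$ be uniform on $hS$, and put

$$P_1=(1+1/n)P_0-\mu/n .$$

If $nh^d$ is large enough, $P_1$ has a density with values in $[0,2]$. Also $P_1^{\otimes n}\le eP_0^{\otimes n}$. Let $\theta_0,\theta_1$ be the corresponding values of $\mathbb Ef_n(0)$. For $h$ small,

$$\theta_0-\theta_1\ge\frac{\kappa_0}{nh^d}-\frac1n\ge\frac{\kappa_0}{2nh^d}.$$

Put $\bar\sigma^2=L/(nh^d)$ and $a=\kappa_0/(2\sqrt{Lnh^d})$, so that $\theta_0-\theta_1\ge a\bar\sigma$. We may assume $a\le1$. Let $z=3/a$ and

$$F=\{\hat\sigma\le\bar\sigma,\ \hat\theta\le\theta_0-z\hat\sigma\}.$$

By (ii), $F$ has probability at most $\Phi(-z)+\eta$ under $P_0$. By (i) and (ii), it has probability at least $\frac12\Phi(a-z)-\eta$ under $P_1$. Now

$$\Phi(a-z)\ge e^{az-a^2/2}\Phi(-z)\ge12\,\Phi(-z).$$

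Therefore $6\Phi(-z)-\eta\le e(\Phi(-z)+\eta)$, and so $\eta\ge\Phi(-z)/2$. Since $z^2=36Lnh^d/\kappa_0^2\ge9$, the result follows. □

Theorem 4 concerns Gaussian pivots. It does not exclude a smaller coverage error for bands built in some other way.

The exponential speed refers to $\mathbb Ef_n$. If a bound on $|\mathbb Ef_n-f|$ is available, widening the band by that bound gives coverage at least $1-\alpha-\Delta$ for $f$. If instead $\sup_{D_{2a_n}}f^{-\beta}|\mathbb Ef_n-f|=o((nh_n\log n)^{-1/2})$, as is assumed in [7], the proof of Corollary 1 shows that the unwidened band covers $f$ on $\hat D$ with probability tending to $1-\alpha$. The speed then depends on the bias. The numerical constants in (H) and (2.2) were chosen to keep the proofs short, and they are too large for use at moderate sample sizes.

Finally, the process $Y$ does not involve the kernel, and Theorem 1 concerns its whole law. The same error bound therefore applies to every measurable functional of $Y-P$ and the pilot. This includes suprema over several kernels or bandwidths at once, and the quadratic deviation, which is the other global measure studied in [1].

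## References

[1] P. J. Bickel and M. Rosenblatt, *On some global measures of the deviations of density function estimates.* Ann. Statist. **1** (1973), 1071–1095.

[2] M. Brennan, G. Bresler and W. Huleihel, *Reducibility and computational lower bounds for problems with planted sparse structure.* Proceedings of COLT, 2018.

[3] L. D. Brown, A. V. Carter, M. G. Low and C.-H. Zhang, *Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift.* Ann. Statist. **32** (2004), 2074–2097.

[4] M. D. Cattaneo and R. Yu, *Strong approximations for empirical processes indexed by Lipschitz functions.* arXiv:2406.04191.

[5] V. Chernozhukov, D. Chetverikov and K. Kato, *Anti-concentration and honest, adaptive confidence bands.* Ann. Statist. **42** (2014), 1787–1818.

[6] V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike, *Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions.* arXiv:2611.21474.

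[7] E. Giné, V. Koltchinskii and L. Sakhanenko, *Convergence in distribution of self-normalized sup-norms of kernel density estimators.* In High Dimensional Probability III, Birkhäuser, 2003, 241–253.

[8] E. Giné, V. Koltchinskii and L. Sakhanenko, *Kernel density estimators: convergence in distribution for weighted sup-norms.* Probab. Theory Related Fields **130** (2004), 167–198.

[9] E. Giné and R. Nickl, *Mathematical Foundations of Infinite-Dimensional Statistical Models.* Cambridge University Press, 2016.

[10] P. Hall, *On convergence rates of suprema.* Probab. Theory Related Fields **89** (1991), 447–455.

[11] P. Hall, *On Edgeworth expansion and bootstrap confidence bands in nonparametric curve estimation.* J. Roy. Statist. Soc. Ser. B **55** (1993), 291–304.

[12] O. J. Heilmann and E. H. Lieb, *Theory of monomer-dimer systems.* Comm. Math. Phys. **25** (1972), 190–232.

[13] M. Huber, *A Bernoulli mean estimate with known relative error distribution.* Random Structures Algorithms **50** (2017), 173–182.

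[14] P. E. Jacob and A. H. Thiery, *On nonnegative unbiased estimators.* Ann. Statist. **43** (2015), 769–784.

[15] S. Janson, *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.

[16] M. Lou, G. Bresler and A. Pananjady, *Computationally efficient reductions between some statistical models.* arXiv:2402.07717.

[17] M. Nussbaum, *Asymptotic equivalence of density estimation and Gaussian white noise.* Ann. Statist. **24** (1996), 2399–2430.

[18] F. Portier, *A uniform relative deviation inequality for VC-subgraph classes.* arXiv:2607.11719.

[19] K. Ray and J. Schmidt-Hieber, *The Le Cam distance between density estimation, Poisson processes and Gaussian white noise.* arXiv:1608.01824.

[20] B. S. Tsirelson, *The density of the distribution of the maximum of a Gaussian process.* Theory Probab. Appl. **20** (1975), 847–856.
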